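\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Vector variational principle for arbitrary convex perturbation sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sharp vector variational principle is proved for an arbitrary convex subset of the ordering cone and all values of the perturbation parameter except at most one. Necessary and sufficient conditions are given for the usual principle to hold without exception.
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a complete metric space, let $K$ be a convex cone in a real vector space $Y$, and let $D$ be a nonempty convex subset of $K$. Given $f:X\to Y$, $x\in X$ and $\varepsilon>0$, one looks for $\bar x\in X$ such that
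\begin{gather}
\big(f(x)-K\big)\cap\big(f(\bar x)+\varepsilon d(x,\bar x)D\big)\neq\emptyset,\tag{$A_\varepsilon$}\\
\big(f(\bar x)-K\big)\cap\big(f(z)+\varepsilon d(z,\bar x)D\big)=\emptyset\quad\text{for all }z\neq\bar x.\tag{$B_\varepsilon$}
\end{gather}
For $Y=\mathbb R$, $K=[0,\infty)$ and $D=\{1\}$ these are the conclusions of Ekeland's variational principle \cite{ekeland}.

Bednarczuk and Zagrodny \cite[Theorems 4.1 and 5.1]{bz} obtained such a point when $Y$ is locally convex, $K$ is closed, $D$ is closed, bounded and sequentially complete, $0\notin\cl(D+K)$, and $f$ is $K$-bounded and monotonically semicontinuous. Set perturbations are also studied in \cite{gjn,tz,liung,fgn,kq,qiu1,qiu2,qiu3,hz}, often for set-valued mappings. In particular, Tammer and Z\u alinescu \cite{tz} weakened the assumptions on $D$. Qiu \cite[Theorems 4.2 and 5.1]{qiu2} relaxed $K$-boundedness to a condition of approximate minimality, assuming that $D+K$ is closed in some direction from $D$, or that $K$ is closed and $D$ is $\sigma$-convex. Hamel and Z\u alinescu \cite{hz} work with general conditions on the existence of lower bounds for the perturbed order.

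Such assumptions serve to pass to the limit in the perturbed order. The known alternative is to ask for $(A_\beta)$ only for $\beta<\varepsilon$, as in the principles of Liu and Ng \cite{liung} and their extensions in \cite{qiu1}; see also \cite{fgn}. We show that the assumptions matter for at most one value of $\varepsilon$, and we determine what is needed at that value.

\begin{enumerate}
\item If $f$ is monotonically semicontinuous and $x$ is an approximate solution, then for every $\varepsilon$ other than one explicit number $\sigma(x)$, some $\bar x$ satisfies both $(A_{\varepsilon+\delta})$ and $(B_{\varepsilon-\delta})$ with $\delta>0$. Both conclusions are thus strengthened, and nothing beyond convexity is required of $K$ and $D$ (Theorem \ref{main}).
\item We characterize the triples $(X,K,D)$ for which the conclusion of \cite[Theorem 4.1]{bz} holds. Apart from nondegeneracy conditions, either $D$ must have an order property concerning convex series, or $X$ must contain no isometric copy of a bounded strictly increasing real sequence (Theorems \ref{critical} and \ref{char}).
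\item For a closed pointed cone in a Banach space, boundedness of $D$ can be deleted from \cite[Theorem 4.1]{bz} exactly when $K$ is regular. Closedness and completeness of $D$ can be deleted exactly when $K$ is finite dimensional (Theorem \ref{cones}).
\end{enumerate}
To our knowledge, the earlier conditions on $D$ are only sufficient, and the role of $\sigma(x)$ and of the geometry of $X$ has not been observed.

Section 2 collects the facts about relations that we need. Section 3 introduces the properties of $f$, $D$ and $X$. The main results and examples are in Section 4. Section 5 deals with the location and sharp minimality of $\bar x$, and Section 6 with set-valued mappings.

\section{Preliminaries}

In this section $(P,d)$ is a pseudometric space. The first lemma is a form of the theorem of Dancs, Heged\"us and Medvegyev \cite{dhm}; compare \cite[Theorem 3.7]{hz}.

\begin{lemma}\label{dhm}
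Let $r$ be a reflexive transitive relation on $P$ and let $v\in P$. Suppose that every sequence with $u_1=v$ and $u_n\,r\,u_{n+1}$ has a limit $u$ such that $u_n\,r\,u$ for all $n$. Then there is $w\in P$ such that $v\,r\,w$, and $w\,r\,z$ implies $d(w,z)=0$.
\end{lemma}

\begin{proof}
Put $\rho(u)=\sup\{\min(1,d(u,z)):u\,r\,z\}$. Starting from $u_1=v$, choose $u_{n+1}$ with $u_n\,r\,u_{n+1}$ and $d(u_n,u_{n+1})\ge\rho(u_n)/2$. Let $w$ be a limit as in the hypothesis. Then $\rho(u_n)\to0$. If $w\,r\,z$, then $u_n\,r\,z$ for all $n$, so $d(u_n,z)\to0$ and $d(w,z)=0$.
\end{proof}

\begin{definition}
A \emph{scale} on $P$ is a family of relations $\succeq_t$, $t\ge0$, such that
\begin{enumerate}
\item[(R1)] $u\succeq_0u$ for all $u$;
\item[(R2)] $u\succeq_tv$ and $0\le s\le t$ imply $u\succeq_sv$;
\item[(R3)] $u\succeq_sv$ and $v\succeq_tw$ imply $u\succeq_{s+t}w$.
\end{enumerate}
It is \emph{complete} if every Cauchy sequence with $u_n\succeq_0u_{n+1}$ has a limit $u$ such that $u_n\succeq_0u$ for all $n$. For $\gamma>0$, a point $v$ is \emph{$\gamma$-terminal} if no $z$ satisfies $v\succeq_\gamma z$.
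\end{definition}

If $v$ is $\gamma$-terminal and $v\succeq_tw$, then $t<\gamma$ and $w$ is $\gamma$-terminal. For $\alpha>0$ we write
\[
u\ r_\alpha\ v\iff u\succeq_{\alpha d(u,v)}v .
\]
By (R1)--(R3) and the triangle inequality, $r_\alpha$ is reflexive and transitive, and $r_\alpha\subset r_\beta$ for $\beta<\alpha$. The next statement is an abstract version of the principles with a loss in the parameter from \cite{liung,qiu1}.

\begin{corollary}\label{loss}
Let the scale be complete, let $v$ be $\gamma$-terminal and let $\alpha>0$. There is $w\in P$ such that $v\,r_\beta\,w$ for all $\beta\in(0,\alpha)$, and $w\,r_\alpha\,z$ implies $d(w,z)=0$.
\end{corollary}

\begin{proof}
We apply Lemma \ref{dhm} to $r=\bigcap_{0<\beta<\alpha}r_\beta$, which contains $r_\alpha$. Let $u_1=v$ and $u_n\,r\,u_{n+1}$. By (R3), $\frac\alpha2\sum_{i\le n}d(u_i,u_{i+1})<\gamma$ for all $n$. So $(u_n)$ is Cauchy and has a limit $u$ with $u_m\succeq_0u$ for all $m$.

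Fix $n$ and $0<\beta<\beta'<\alpha$. For large $m$ we have $\beta'd(u_n,u_m)\ge\beta d(u_n,u)$. Since $u_n\,r_{\beta'}\,u_m$ and $u_m\succeq_0u$, we get $u_n\,r_\beta\,u$. Hence $u_n\,r\,u$.
\end{proof}

\section{Semicontinuous functions and series closed sets}

From now on $X$ is a complete metric space, $Y$ is a real vector space, and $K\subset Y$ is a convex cone containing $0$. Unless stated otherwise, $D\subset K$ is nonempty and convex. We write $y\le y'$ for $y'-y\in K$.

As in \cite{nemeth,gz,bz}, $f:X\to Y$ is \emph{monotonically semicontinuous} (msc) if $u_n\to u$ and $f(u_{n+1})\le f(u_n)$ for all $n$ imply $f(u)\le f(u_n)$ for all $n$. Following N\'emeth \cite{nemeth}, $x$ is a \emph{$\gamma$-approximate solution} if
\[
(f(x)-\gamma D-K)\cap f(X)=\emptyset .
\]
We call $x$ an \emph{approximate solution} if this holds for some $\gamma>0$.

Since $D$ is a convex subset of $K$, the relations
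\begin{equation}\label{scale}
u\succeq_tv\iff f(u)-f(v)\in tD+K
\end{equation}
form a scale on $X$. It is complete when $f$ is msc, and its $\gamma$-terminal points are the $\gamma$-approximate solutions. Condition $(A_\varepsilon)$ says that $x\,r_\varepsilon\,\bar x$. Condition $(B_\varepsilon)$ says that $\bar x\,r_\varepsilon\,z$ only for $z=\bar x$. We put
\[
\sigma(x)=\sup\{\beta>0:\ x\,r_\beta\,v\text{ for some }v\text{ with }d(x,v)>0\}\in[0,\infty],
\]
where $\sup\emptyset=0$. In the scalar case this is the global slope $\sup_{v\ne x}(f(x)-f(v))^+/d(x,v)$.

When $Y$ is locally convex, $f$ is \emph{$K$-bounded} if $f(X)\subset M+K$ for a bounded set $M$. We shall use the condition
\begin{equation}\label{escape}
\text{every bounded subset of $Y$ is disjoint from $tD+K$ for some $t>0$.}
\end{equation}
It follows from $0\notin\cl(D+K)$, because neighbourhoods of $0$ absorb bounded sets. If \eqref{escape} holds and $f(X)\subset M+K$ with $M$ bounded, then every $x$ is an approximate solution: choose $\gamma$ so that $f(x)-M$ misses $\gamma D+K$.

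\begin{definition}
The set $D$ is \emph{$K$-series closed} if, whenever $y\in Y$, $h_i\in D$, $t_i\ge0$ and $\sum_{i=1}^\infty t_i=1$,
\begin{equation}\label{series}
\sum_{i=1}^nt_ih_i\le y\ \text{ for all }n\quad\Longrightarrow\quad y\in D+K .
\end{equation}
A sequence $(x_n)\subset X$ is \emph{straight} if $d(x_n,x_m)=|a_n-a_m|$ for all $n,m$, where $(a_n)$ is a bounded strictly increasing real sequence.
\end{definition}

No topology on $Y$ is involved in \eqref{series}. The condition holds if $K$ is closed and $D$ is $\sigma$-convex, that is, every convex series in $D$ converges to a point of $D$. This covers the setting of \cite{bz}. It also holds under the directional closedness used in \cite[Theorem 4.2]{qiu2}, since the premise of \eqref{series} gives $y+(\sum_{i>n}t_i)h\in D+K$ for all $n$ and all $h\in D$.

The following Weierstrass theorem goes back to Gajek and Zagrodny \cite{gz}.

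\begin{lemma}\label{weier}
Let $X$ be compact, let $f$ be msc and let $v\in X$. There is $w\in X$ such that $f(w)\le f(v)$, and $f(z)\le f(w)$ implies $f(w)\le f(z)$.
\end{lemma}

\begin{proof}
Let $C\subset X$ be a nonempty set on which the values of $f$ are pairwise comparable. The sets $C_c=\{c'\in C:f(c')\le f(c)\}$, $c\in C$, are nested, so their closures have a common point $u$. Given $c_1\in C$, choose $c_{n+1}\in C_{c_n}$ with $d(c_{n+1},u)<1/n$. Since $f$ is msc, $f(u)\le f(c_1)$. Thus every chain has a lower bound, and Zorn's lemma applies.
\end{proof}

Our counterexamples will be msc for the following reason.

\begin{lemma}\label{test}
Let $C\subset X$ be closed. Suppose that $f\le0$ on $C$, that $f=0$ outside $C$, and that $f(z)\le f(v)$ for all $v\in X$ whenever $z$ is an accumulation point of $C$. Then $f$ is msc.
\end{lemma}

\begin{proof}
Every $u\in X$ has a neighbourhood on which $f\ge f(u)$. So $u_n\to u$ implies $f(u)\le f(u_n)$ for large $n$, and hence for all $n$ if $(f(u_n))$ decreases.
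\end{proof}

\section{Vector variational principle}

\begin{theorem}\label{main}
Let $X$ be a complete metric space, let $K$ be a convex cone in a real vector space $Y$, and let $D\subset K$ be nonempty and convex.

Let $f:X\to Y$ be msc and let $x$ be an approximate solution. For every $\varepsilon>0$ with $\varepsilon\ne\sigma(x)$ there are $\bar x\in X$ and $\delta\in(0,\varepsilon)$ such that
\begin{enumerate}
\item[(i)] $(f(x)-K)\cap\big(f(\bar x)+(\varepsilon+\delta)d(x,\bar x)D\big)\ne\emptyset$,
\item[(ii)] $(f(\bar x)-K)\cap\big(f(z)+(\varepsilon-\delta)d(z,\bar x)D\big)=\emptyset$ for all $z\ne\bar x$.
\end{enumerate}
In particular, $\bar x$ satisfies $(A_\varepsilon)$ and $(B_\varepsilon)$. For $\varepsilon=\sigma(x)$, no $\bar x$ and $\delta\in(0,\varepsilon)$ satisfy (i) and (ii).
\end{theorem}

\begin{proof}
We use only the completeness of the scale \eqref{scale} and the fact that $x$ is $\gamma$-terminal for some $\gamma$. If $\varepsilon>\sigma(x)$, take $\bar x=x$ and $0<\delta<\varepsilon-\sigma(x)$.

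Let $\varepsilon<\sigma(x)$. We first make one step whose surplus covers the loss in Corollary \ref{loss}. There are $\eta>0$ and $v$ with $a:=d(x,v)>0$ and $x\succeq_{(\varepsilon+\eta)a}v$. Choose $\delta\in(0,\varepsilon/4]$ such that
\begin{equation}\label{delta}
\delta\,(a+6\gamma/\varepsilon)\le\eta a .
\end{equation}
The point $v$ is $\gamma$-terminal. Corollary \ref{loss} with $\alpha=\varepsilon-\delta$ gives a point $\bar x$ satisfying (ii) and
\[
v\succeq_{(\varepsilon-2\delta)b}\bar x,\qquad b:=d(v,\bar x).
\]
Hence $(\varepsilon-2\delta)b<\gamma$, so $b<2\gamma/\varepsilon$. By (R3), $x\succeq_t\bar x$ with
\[
t=(\varepsilon+\eta)a+(\varepsilon-2\delta)b=(\varepsilon+\delta)(a+b)+\eta a-\delta(a+3b).
\]
By \eqref{delta}, $t\ge(\varepsilon+\delta)(a+b)\ge(\varepsilon+\delta)d(x,\bar x)$. Now (R2) gives (i).

Finally, suppose that (i) and (ii) hold. If $\bar x\ne x$, then (i) gives $\sigma(x)\ge\varepsilon+\delta$. If $\bar x=x$, then (ii) gives $\sigma(x)\le\varepsilon-\delta$. In both cases $\varepsilon\ne\sigma(x)$.
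\end{proof}

It remains to decide when $(A_\varepsilon)$ and $(B_\varepsilon)$ can be satisfied at $\varepsilon=\sigma(x)$.

\begin{theorem}\label{critical}
For $X$, $K$ and $D$ as in Theorem \ref{main}, the following are equivalent.
\begin{enumerate}
\item[(i)] For every msc $f:X\to Y$, every approximate solution $x$ and every $\varepsilon>0$, some $\bar x$ satisfies $(A_\varepsilon)$ and $(B_\varepsilon)$.
\item[(ii)] $X$ contains no straight sequence, or $D$ is $K$-series closed.
\end{enumerate}
If (ii) fails, then (i) fails for $\varepsilon=1$ and a function with values in an order interval.
\end{theorem}

\begin{proof}
Assume (ii). After rescaling the metric we may take $\varepsilon=1$. Let $x$ be $\gamma$-terminal, put $S=\{u:x\,r_1\,u\}$, and suppose that no point of $S$ satisfies $(B_1)$. We claim that
\begin{equation}\label{tight}
u\in S,\quad u\succeq_tv\quad\Longrightarrow\quad t\le d(u,v).
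\end{equation}
Indeed, $u$ is $\gamma$-terminal. If $v=u$ and $t>0$, iteration of (R3) contradicts this. If $v\ne u$ and $t>d(u,v)$, then $\sigma(u)>1$. Theorem \ref{main}, applied at $u$, then gives a point of $S$ satisfying $(B_1)$. This proves \eqref{tight}.

Let $u_1=x$ and $u_n\,r_1\,u_{n+1}$ for all $n$. By (R3), \eqref{tight} and the triangle inequality,
\begin{equation}\label{additive}
d(u_n,u_m)=\sum_{i=n}^{m-1}d(u_i,u_{i+1})<\gamma\qquad(n<m).
\end{equation}
Since $(B_1)$ fails throughout $S$, there is such a sequence with $u_{n+1}\ne u_n$ for all $n$. By \eqref{additive} it is straight. So $D$ is $K$-series closed, by (ii).

Now let $(u_n)$ be any sequence as above, with repetitions allowed. By \eqref{additive} it converges to some $u$, and
\[
\tau_n:=d(u_n,u)=\sum_{i\ge n}d(u_i,u_{i+1}).
\]
Choose $h_i\in D$ with $d(u_i,u_{i+1})h_i\le f(u_i)-f(u_{i+1})$. Since $f$ is msc,
\[
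\sum_{i=n}^md(u_i,u_{i+1})h_i\le f(u_n)-f(u_{m+1})\le f(u_n)-f(u)\qquad(m\ge n).
\]
If $\tau_n>0$, we divide by $\tau_n$ and use \eqref{series} to get $u_n\,r_1\,u$. If $\tau_n=0$, this relation is trivial. Lemma \ref{dhm} now yields a point of $S$ satisfying $(B_1)$, a contradiction. Thus (i) holds.

Assume that (ii) fails. Let $(x_n)$ be straight, with $0=a_1<a_2<\dots$ and $a_n\to a$. Its limit $x_\infty$ satisfies $d(x_n,x_\infty)=a-a_n$. Let $t_i,h_i,y$ violate \eqref{series}. Since $y\in K$ and $y\notin D+K$, we have $0\notin D+K$.

Split $[0,a)$ into consecutive intervals $I_i$ of lengths $at_i$, some possibly empty, and put
\[
p(s)=\sum_i|I_i\cap[0,s]|\,h_i\qquad(0\le s<a),
\]
where $|\cdot|$ denotes length. Each sum has finitely many nonzero terms. Moreover,
\[
0\le p(s)\le ay,\qquad p(s')-p(s)\in(s'-s)D\quad\text{for }s<s'.
\]
Define $f(x_n)=-p(a_n)$, $f(x_\infty)=-ay$, and $f=0$ elsewhere. Then $-ay\le f\le0$, and $f$ is msc by Lemma \ref{test}. The point $x=x_1$ is an $a$-approximate solution, because $f(x)-f(z)\le ay$ for all $z$ and $ay\notin aD+K$.

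Condition $(A_1)$ fails at $x_\infty$ because $y\notin D+K$. It fails at the other points outside the sequence because $0\notin D+K$. Condition $(B_1)$ fails at every $x_n$ because $x_n\,r_1\,x_{n+1}$. So (i) fails.
\end{proof}

Let $Y$ be locally convex. We say that \emph{the principle holds on $X$} for $(K,D)$ if, for every $K$-bounded msc $f:X\to Y$ and every $x\in X$, some $\bar x$ satisfies $(A_1)$ and $(B_1)$. This is the conclusion of \cite[Theorem 4.1]{bz}.

\begin{theorem}\label{char}
Let $X$ be a complete metric space with at least two points, let $K$ be a convex cone in a locally convex space, and let $D\subset K$ be nonempty and convex. The principle holds on $X$ if and only if all of the following hold:
\begin{enumerate}
\item[(a)] $0\notin D+K$;
\item[(b)] $X$ is compact, or \eqref{escape} holds;
\item[(c)] $X$ contains no straight sequence, or $D$ is $K$-series closed.
\end{enumerate}
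\end{theorem}

\begin{proof}
Assume (a)--(c), and let $f$ and $x$ be given. If $x$ is an approximate solution, Theorem \ref{critical} applies. Otherwise \eqref{escape} fails, so $X$ is compact, and there is $v$ with $x\succeq_\gamma v$ for $\gamma=\operatorname{diam}X$. Let $\bar x$ be the point $w$ of Lemma \ref{weier}. Then $x\succeq_\gamma\bar x$, which gives $(A_1)$. If $\bar x\,r_1\,z$ with $z\ne\bar x$, then $f(z)\le f(\bar x)$, and hence $f(z)-f(\bar x)\in K$. Adding this to $f(\bar x)-f(z)\in d(z,\bar x)D+K$ contradicts (a). So $(B_1)$ holds.

Conversely, let the principle hold. The function $f=0$ gives (a), and Theorem \ref{critical} gives (c). Suppose that (b) fails. Then $X$ is not totally bounded, so it contains a sequence with $\inf_{n\ne m}d(x_n,x_m)>0$. There is also a bounded set $M$ meeting $tD+K$ for every $t>0$. Choose
\[
m_n\in M\cap\big(2^nd(x_n,x_{n+1})D+K\big),
\]
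and put $f(x_n)=-\sum_{i<n}2^{-i}m_i$ and $f=0$ elsewhere. This function is msc by Lemma \ref{test}, and its values lie in the bounded set $-\conv(M\cup\{0\})$. For $x=x_1$, condition (a) shows that only the points $x_n$ can satisfy $(A_1)$. None of them satisfies $(B_1)$, since $x_n\,r_1\,x_{n+1}$. This is a contradiction.
\end{proof}

The convexity assumption is itself necessary, in the following sense.

\begin{corollary}
Let $K$ be a convex cone in a locally convex space and let $D$ be any nonempty subset of $K$. The following are equivalent.
\begin{enumerate}
\item[(i)] The principle holds on every complete metric space.
\item[(ii)] The principle holds on $\mathbb R$.
\item[(iii)] $D+K$ is convex and $K$-series closed, and \eqref{escape} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
Conditions $(A_1)$, $(B_1)$ and \eqref{escape} are unchanged when $D$ is replaced by $D+K$, and \eqref{escape} implies $0\notin D+K$. By Theorem \ref{char}, it suffices to show that (ii) makes $D+K$ convex.

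The function $f=0$ gives $0\notin D+K$. For $e_1,e_2\in D+K$ and $0<t<1$, put $f(t)=-te_1$, $f(1)=-te_1-(1-t)e_2$, and $f=0$ elsewhere. Lemma \ref{test} applies. For $x=0$, only $0$, $t$ and $1$ can satisfy $(A_1)$, and the first two violate $(B_1)$. So $\bar x=1$, which means $te_1+(1-t)e_2\in D+K$.
\end{proof}

We next determine the cones for which the assumptions on $D$ in \cite{bz} can simply be deleted. A cone in a Banach space is \emph{regular} if every increasing sequence with an upper bound converges in norm. Regular cones were used by N\'emeth \cite{nemeth} in his principle for cone-valued metrics. Call $D$ \emph{admissible} if it is a nonempty convex subset of $K$ with $0\notin\cl(D+K)$.

\begin{theorem}\label{cones}
Let $K$ be a closed convex cone in a Banach space $Y$. Put $L=K\cap(-K)$ and $m=\dim\big((K-K)/L\big)$.
\begin{enumerate}
\item[(i)] The principle holds on every complete metric space for every admissible $D$ if and only if $m<\infty$. The same is true for the class of bounded admissible sets.
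\item[(ii)] It holds on every complete metric space for every closed admissible $D$ if and only if $K$ is regular or $m<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{char}, we must decide whether all the sets in question are $K$-series closed. Let $q:Y\to Y/L$ be the quotient map.

\emph{Step 1: sufficiency.} Let $t_i,h_i,y$ satisfy the premise of \eqref{series}. If $K$ is regular, then $\sum t_ih_i$ converges to some $s\le y$. The normalized partial sums lie in $D$ and tend to $s$. So $s\in D$ when $D$ is closed.

If $m<\infty$, then $q(K)$ is a closed pointed finite-dimensional cone, so some linear functional dominates the norm on it. Hence $\sum t_iq(h_i)$ converges to some $s$ with $q(y)-s\in q(K)$. Suppose that $s\notin\conv\{q(h_i):t_i>0\}$. Proper separation in finite dimensions gives a linear functional $\chi$ with $\chi(q(h_i))\ge\chi(s)$ whenever $t_i>0$, and with at least one of these inequalities strict. Summing with weights $t_i$ gives $\chi(s)>\chi(s)$. Therefore $s\in q(D)$, and $y\in D+K+L=D+K$.

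\emph{Step 2: a positive functional.} Let $Z\subset Y$ be a separable closed subspace. For each $z\in Z\setminus(-K)$, separation gives a functional of norm one that is nonnegative on $K$ and positive at $z$. By the Lindel\"of property, there are countably many such functionals $\varphi_j$ whose positivity sets cover $Z\setminus(-K)$. Then $\varphi=\sum2^{-j}\varphi_j$ is nonnegative on $K$ and positive on $(Z\cap K)\setminus L$.

Consequently, every nonempty convex $D\subset Z\cap K\cap\{\varphi=1\}$ is admissible and satisfies
\begin{equation}\label{face}
y\in Z,\quad\varphi(y)=1,\quad y\in D+K\quad\Longrightarrow\quad q(y)\in q(D).
\end{equation}
The same holds for any positive multiple of $\varphi$.

\emph{Step 3: the case $m=\infty$.} Choose unit vectors $p_0,p_1,\ldots\in K$ with linearly independent images under $q$, and fix $w\in L$. Apply Step 2 to the closed span of $w$ and the $p_i$. The vectors
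\[
g_i=\frac{p_0+p_i}{\varphi(p_0+p_i)}\qquad(i\ge1)
\]
have norms at most $2/\varphi(p_0)$. So $T\lambda=\sum\lambda_iq(g_i)$ defines a bounded operator $T:\ell^1\to Y/L$ of infinite rank.

The sets $V_R=\{\lambda:\sum i|\lambda_i|\le R\}$, $R\in\mathbb N$, are compact in $\ell^1$, and their union $V$ is a subspace. By Baire's theorem, the infinite-dimensional Banach space $\ell^1/\ker T$ is not $\sigma$-compact. Hence $T(V)\ne T(\ell^1)$. Since probability vectors span $\ell^1$, some probability vector $t=(t_i)$ satisfies $Tt\notin T(V)$. Put
\[
y=\sum t_ig_i,\qquad h_i=g_i+iw .
\]
The premise of \eqref{series} holds, because $K$ is closed and $-w\in K$.

If $w=0$, let $D=\conv\{h_i\}$. This set is bounded and $q(D)\subset T(V)$. If $w\ne0$, let $D=\cl\conv\{h_i\}$. Again $q(D)\subset T(V)$. Indeed, if convex combinations $\sum_i\lambda_i^kh_i$ converge to $h$, then $\sum_ii\lambda_i^k$ is bounded in $k$, so $q(h)$ lies in one of the compact sets $T(V_R)$.

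In both cases $D$ is admissible, and $y\notin D+K$ by \eqref{face}. Taking $w=0$ completes (i). Taking $w\ne0$ completes (ii) when $L\ne\{0\}$. It remains to construct a closed counterexample when $L=\{0\}$ and $K$ is not regular.

\emph{Step 4: some order interval $[0,e]$ is unbounded.} By uniform boundedness, some $\psi\in Y^*$ is unbounded above on $[0,e]$. Choose $u_n\in[0,e]$ inductively so that $y_n=4^{-n}(e+u_n)$ satisfies
\[
0<\psi(y_1)\le\psi(y_2)\le\cdots .
\]
Then $0\le y_n\le2\cdot4^{-n}e$ and $y_n-y_{n+1}\ge\frac12\,4^{-n}e$. Apply Step 2 to the closed span $Z$ of $e$ and the $u_n$, and normalize so that $\varphi(y_1)=1$. Put
\begin{gather*}
t_n=\varphi(y_n-y_{n+1})>0,\qquad h_n=(y_n-y_{n+1})/t_n,\\
D=\{h\in Z\cap K:\ \varphi(h)=1,\ \psi(h)\le0\}.
\end{gather*}
The set $D$ contains every $h_n$, and it is closed and admissible. We have $\sum t_n=1$ and $\sum_{i\le n}t_ih_i=y_1-y_{n+1}\le y_1$. Since $\psi(y_1)>0$, \eqref{face} gives $y_1\notin D+K$.

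\emph{Step 5: all order intervals are bounded.} There is $C$ such that
\begin{equation}\label{normal}
0\le u\le v\quad\Longrightarrow\quad\|u\|\le C\|v\|.
\end{equation}
Otherwise we could choose $0\le u_n\le v_n$ with $\|u_n\|\ge n$ and $\|v_n\|\le2^{-n}$, and $[0,\sum v_n]$ would be unbounded.

Since $K$ is not regular, some increasing sequence with an upper bound is not Cauchy. Taking its increments over disjoint blocks and rescaling, we obtain $u_i,y\in K$ with
\[
\|u_i\|\ge1,\qquad u_1+\dots+u_n\le y\quad\text{for all }i,n.
\]
Let $c_0^+$ be the cone of nonnegative null sequences. For $a\in c_0^+$ we have $0\le\sum_{i=n}^ka_iu_i\le(\sup_{i\ge n}a_i)y$. So $Ua=\sum a_iu_i$ converges by \eqref{normal}, and $Ua\le\|a\|_\infty y$. Since $0\le a_iu_i\le Ua$, we also have
\begin{equation}\label{lower}
Ua\le v\quad\Longrightarrow\quad\|a\|_\infty\le C\|v\|.
\end{equation}
The map $U$ is additive, positively homogeneous and monotone. Therefore
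\[
\nu(a)=\min\{s\ge0:\ U|a|\le sy\}
\]
is an equivalent norm on $c_0$.

By James's theorem \cite{james}, every nonreflexive Banach space has a continuous linear functional that does not attain its norm. So there is $c\in\ell^1$ for which the supremum
\[
\sup\{\langle c,a\rangle:\ a\in c_0,\ \nu(a)\le1\}=1
\]
is not attained. Changes of signs of coordinates preserve $\nu$, so we may assume $c\ge0$. Put
\[
D=\{Ua:\ a\in c_0^+,\ \langle c,a\rangle=1\}.
\]
This set is nonempty and convex. It is admissible, since \eqref{lower} gives $1\le C\|c\|_1\|v\|$ for $v\in D+K$. Also $y\notin D+K$, since the supremum is not attained.

Choose $a^k\in c_0^+$ with $Ua^k\le y$ and $\langle c,a^k\rangle\to1$. By \eqref{lower} this sequence is bounded, so a subsequence converges coordinatewise to a bounded $b\ge0$. Then $\langle c,b\rangle=1$ and $\sum_{i\le n}b_iu_i\le y$ for all $n$. Put $t_i=c_ib_i$. Let $h_i=u_i/c_i\in D$ if $c_i>0$, and let $h_i\in D$ be arbitrary otherwise. These data violate \eqref{series}.

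Finally, we show that $D$ is closed. Let $a^k\in c_0^+$, $\langle c,a^k\rangle=1$ and $Ua^k\to z$. By \eqref{lower}, we may again assume that $(a^k)$ is bounded and converges coordinatewise to some $b\ge0$ with $\langle c,b\rangle=1$. Finite sums of distinct terms of $(u_i)$ lie in the bounded set $[0,y]$, so $\sum|\psi(u_i)|<\infty$ for every $\psi\in Y^*$. Dominated convergence gives $\psi(z)=\sum b_i\psi(u_i)$. Thus the increasing sequence $s_n=\sum_{i\le n}b_iu_i$ tends weakly to $z$, and $s_n\le z$.

Given $\eta>0$, Mazur's theorem provides $n$ and $s\in\conv\{s_1,\dots,s_n\}$ with $\|z-s\|<\eta$. For $i>n$,
\[
0\le b_iu_i\le z-s_n\le z-s,
\]
so $b_i\le C\eta$. Hence $b\in c_0^+$ and $z=Ub\in D$.
\end{proof}

\noindent\emph{Examples.}
\begin{enumerate}
\item Let $Y=\ell^\infty$ with its usual cone, and let $D=\{a\in c_0^+:\sum2^{-i}a_i=1\}$. This set is closed and admissible. Condition \eqref{series} fails for $t_i=2^{-i}$, $h_i=2^ie_i$ and $y=(1,1,\dots)$, where $e_i$ are the unit vectors. So the conclusion of \cite[Theorem 4.1]{bz} is false for this pair, already on $[0,1]$. Theorem \ref{main} nevertheless applies to every $K$-bounded msc function and every starting point.

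\item If the triangle inequality is strict for every three distinct points, then $X$ has no straight sequence. This covers complete ultrametric spaces, closed subsets of the unit sphere of a Hilbert space, and $(X,d^\theta)$ for any complete metric $d$ and $0<\theta<1$. On these spaces the principle holds for every convex cone $K$, closed or not, and every nonempty convex $D\subset K$ with $0\notin\cl(D+K)$.

\item The usual cones of $c_0$ and of $L^p$, $1\le p<\infty$, are regular, so boundedness of $D$ is superfluous there. The usual cones of $C[0,1]$, $L^\infty(0,1)$ and $H^1(0,1)$ are not regular, as the functions $1-s^n$ show. Each of them contains a closed admissible set for which the principle fails on $[0,1]$.
\end{enumerate}

\section{Approximate solutions}

The margin $\delta$ in Theorem \ref{main} makes $\bar x$ a sharp solution of all the perturbed problems with objectives $f+\varepsilon d(\cdot,\bar x)h$, with a constant independent of $h\in D$.

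\begin{theorem}\label{approx}
Let $X$, $K$, $D$ be as in Theorem \ref{main} and let $f$ be msc. Let $\varepsilon,\lambda>0$, and let $x$ be an $\varepsilon\lambda$-approximate solution with $\sigma(x)\ne\varepsilon$. There are $\bar x\in X$ and $\delta>0$ such that
\begin{enumerate}
\item[(i)] $(A_\varepsilon)$ and $(B_\varepsilon)$ hold;
\item[(ii)] $d(x,\bar x)<\lambda$;
\item[(iii)] for all $h\in D$, $\eta\ge0$ and $z\in X$,
\[
f(z)+\varepsilon d(z,\bar x)h\le f(\bar x)+\eta h\quad\Longrightarrow\quad d(z,\bar x)\le\eta/\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\bar x$ and $\delta$ from Theorem \ref{main}. Then (i) holds. Since $x$ is $\varepsilon\lambda$-terminal, $(A_\varepsilon)$ gives (ii). If the premise of (iii) held with $\delta d(z,\bar x)>\eta$, we would have $z\ne\bar x$ and
\[
f(\bar x)-f(z)\ge(\varepsilon d(z,\bar x)-\eta)h\ge(\varepsilon-\delta)d(z,\bar x)h,
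\]
contrary to Theorem \ref{main}(ii).
\end{proof}

For scalar functions, Georgiev \cite{georgiev} obtained a strong minimum of the perturbed function at the cost of an additive error in $(A_\varepsilon)$. Suzuki \cite{suzuki} related the removal of this error to compactness properties of the space; see also \cite{cobzas}. By Theorem \ref{approx}, on any complete metric space the error can be needed only at $\varepsilon=\sigma(x)$.

\section{Comments}

The existence part of Theorem \ref{main} was proved for an arbitrary complete scale. It therefore extends to the framework of \cite{hz}, with no closedness assumption on the values of a set-valued mapping.

\begin{theorem}
Let $X$, $K$, $D$ be as in Theorem \ref{main}, and let $P$ be a set of pairs $(u,E)$ with $u\in X$ and $\emptyset\ne E\subset Y$. Suppose that whenever $(u_n,E_n)\in P$, $u_n\to u$ and $E_n\subset E_{n+1}+K$ for all $n$, there is $(u,E)\in P$ with $E_n\subset E+K$ for all $n$.

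Let $(x,G)\in P$ and $\gamma>0$ satisfy $G\not\subset E+\gamma D+K$ for all $(z,E)\in P$. For every $\varepsilon>0$, with at most one exception, there are $(\bar x,\bar G)\in P$ and $\delta\in(0,\varepsilon)$ such that
\begin{enumerate}
\item[(i)] $G\subset\bar G+(\varepsilon+\delta)d(x,\bar x)D+K$,
\item[(ii)] $\bar G\not\subset E+(\varepsilon-\delta)d(z,\bar x)D+K$ for all $(z,E)\in P$ with $z\ne\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Give $P$ the pseudometric induced by the first coordinate. The relations
\[
(u,E)\succeq_t(u',E')\iff E\subset E'+tD+K
\]
form a complete scale, and $(x,G)$ is $\gamma$-terminal. The existence proof of Theorem \ref{main} applies to every $\varepsilon\ne\sigma((x,G))$.
\end{proof}

For a set-valued mapping $F$ with nonempty values, the pairs $(u,F(u))$ give a principle for the lower set relation. The pairs $(u,\{y\})$ with $y\in F(u)$ give one for points of the graph.

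The characterizations in Section 4 concern single-valued functions and perturbations of the form $d(u,v)D$. We have not obtained corresponding results for the set-valued metrics of \cite{gjn,tz}.

\end{document}
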